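\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,bm,enumerate,fullpage,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bx}{\bm{x}}
\newcommand{\one}{\bm{1}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\OP}{O_{\mathbb{P}}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{The eigenvalues of a stochastic blockmodel graph\\ determine the model}
\author{Claude}
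\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the limiting distribution of the bulk eigenvalues of a stochastic blockmodel graph determines the number of blocks, their proportions and the whole matrix of edge variances, among all models with at most as many blocks. This holds for almost every choice of proportions, under a condition met by every assortative variance matrix. For almost every model, all parameters can be estimated from the eigenvalues alone, at the rate attained when the graph and the block labels are observed. Explicit isospectral models show that an exceptional set and a restriction on the competing models are both necessary.
\end{abstract}

\section{Introduction}
Since the work of \citet{Wigner}, random matrix theory has mostly asked what spectrum a given model produces. Statistics needs the converse, in the spirit of \citet{Kac}: which features of the model can be read from the spectrum? For an Erd\H{o}s--R\'enyi graph the largest eigenvalue gives the only parameter \citep{FK}. We study the question for the stochastic blockmodel of \citet{Holland}.

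\begin{definition}
Let $\bpi=(\pi_1,\dots,\pi_K)$ be a probability vector with positive entries, let $\bB\in[0,1]^{K\times K}$ be symmetric, and let $\rho_n\in(0,1]$. Draw labels $\tau_1,\dots,\tau_n$ independently from $\bpi$. We write $\bA\sim\mathrm{SBM}(\bpi,\bB,\rho_n)$ if $\bA$ is symmetric and, given the labels, its entries $a_{ij}$, $i\le j$, are independent Bernoulli variables with means $\rho_nB_{\tau_i\tau_j}$. We assume that $\rho_n\equiv1$ (the dense case) or $\rho_n\to0$ (the sparse case). The \emph{variance matrix} $\bS$ has entries $S_{kl}=B_{kl}(1-B_{kl})$ in the dense case and $S_{kl}=B_{kl}$ in the sparse case.
\end{definition}

In the dense case, $\bA$ has $\rank\bB$ eigenvalues of order $n$. \citet{Tang} proved that, when their limits are simple, their deviations from the eigenvalues of $\mathbb{E}[\bA\mid\bm\tau]$ are jointly asymptotically normal with bounded covariances. These outliers are very accurate, but there are at most $K$ of them, and the model has $K(K+3)/2-1$ parameters. The remaining eigenvalues form the bulk and are usually discarded as noise. Their limit is known.

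\begin{theorem}[\citealp{Avrachenkov,Zhu}]\label{thm:lsd}
Let $\bA\sim\mathrm{SBM}(\bpi,\bB,\rho_n)$ with $n\rho_n\to\infty$. The empirical eigenvalue distribution of $\bA/\sqrt{n\rho_n}$ converges weakly, in probability, to a compactly supported law $\mu_{\bpi,\bS}$. For large $|z|$,
\[
G(z):=\int\frac{\mu_{\bpi,\bS}(\mathrm{d}\lambda)}{z-\lambda}=\sum_k\pi_kg_k(z),
\]
where $(g_1,\dots,g_K)$ is the solution vanishing at infinity of
\begin{equation}\label{eq:qve}
\frac1{g_k}=z-\sum_{l}S_{kl}\pi_lg_l,\qquad 1\le k\le K.
\end{equation}
\end{theorem}

Much is known about the direct problem for Eq.~\eqref{eq:qve}. \citet{AEK} classified the singularities of the density, \citet{AZ} proved that transforms of this type are algebraic, and \citet{WangYao} found the fluctuations of linear eigenvalue statistics.

Inverse results have mainly concerned models in which the unknown is one distribution on the line, such as a population covariance spectrum \citep{ElKaroui}. There the equation is scalar and can be solved for the transform of the unknown. Here the unknown is a matrix, and we see only one average of $K$ coupled functions. Identifiability from the law of the \emph{graph} is well studied \citep{Allman,BCL}, but those arguments use separate subgraph frequencies. A moment of $\mu_{\bpi,\bS}$ gives only a sum over all plane trees of a given size. Graph models are nevertheless fitted by matching spectral densities \citep{Takahashi}, and the consistency theory for that method assumes that the limiting spectrum identifies the parameters \citep{Santos}. We know of no earlier proof of this for general blockmodels.

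In this paper we show that $\mu_{\bpi,\bS}$ determines $K$, $\bpi$ and $\bS$ outside a null set of parameters. We then show that, for estimating $\bB$, the list of eigenvalues gives the same rate as the graph together with its hidden labels.

\section{Main results}
We begin with the one obvious way in which two models can share a bulk law.

\begin{definition}
A \emph{profile} with $K$ blocks is a pair $(\bpi,\bS)$, where $\bpi$ is a probability vector with $K$ positive entries and $\bS$ is a symmetric non-negative $K\times K$ matrix. A profile $(\bpi',\bS')$ with $K'$ blocks is a \emph{refinement} of $(\bpi,\bS)$ if there is a map $\kappa\colon[K']\to[K]$ such that
\begin{equation}\label{eq:refine}
\sum_{j:\kappa(j)=l}\pi'_j=\pi_l,\qquad \sum_{j:\kappa(j)=l}S'_{ij}\pi'_j=S_{\kappa(i)l}\,\pi_l\qquad\text{for all }i\in[K'],\ l\in[K].
\end{equation}
\end{definition}

\begin{remark}
For a refinement, $g'_i=g_{\kappa(i)}$ solves Eq.~\eqref{eq:qve}, so the two bulk laws agree. This is a case of fractional isomorphism of graphons \citep{GR}. The map $\kappa$ is onto, and hence a refinement with $K'\le K$ is just a relabelling of the blocks.
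\end{remark}

Our first result says that there is typically no other ambiguity. It makes no assumption on the rank or signature of $\bS$.

\begin{theorem}\label{thm:main}
Let $\bS$ be a symmetric non-negative $K\times K$ matrix such that
\begin{equation}\label{eq:H}
S_{kk}\ne0\quad\text{and}\quad S_{kl}\ne S_{kk}\qquad\text{for all }k\text{ and all }l\ne k.
\end{equation}
Then the following holds for Lebesgue almost every $\bpi$. Let $(\bpi',\bS')$ be a profile with $K'$ blocks and $\mu_{\bpi',\bS'}=\mu_{\bpi,\bS}$. If $K'\le K$, or if the entries of $\bpi'$ are linearly independent over $\QQ$, then $(\bpi',\bS')$ is a refinement of $(\bpi,\bS)$.
\end{theorem}

Thus $(\bpi,\bS)$ is, up to relabelling, the unique profile with the fewest blocks that produces its bulk law. Condition~\eqref{eq:H} holds, for example, whenever each diagonal entry is positive and exceeds the other entries in its row.

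Under a stronger condition on $\bS$, the exceptional set becomes algebraic and more competitors can be excluded. We write $\bS_{TT}$ for the principal submatrix indexed by $T\subset[K]$, and $\bS_{\bullet T}$ for the submatrix of the columns in $T$. Define $Q\colon\CC^{K+1}\to\CC^K$ by
\[
Q_k(\bx,z)=x_k\,\ell_k(\bx,z),\qquad \ell_k(\bx,z)=z-(\bS\bx)_k.
\]

\begin{definition}
The profile $(\bpi,\bS)$ is \emph{regular} if
\begin{enumerate}[(R1)]
\item for every non-empty $T$, the matrix $\bS_{TT}$ is invertible and $\bS_{TT}^{-1}\one$ has no zero entry;
\item the differential of $Q$ has rank $K$ at every point of $Q^{-1}(\bpi)$.
\end{enumerate}
\end{definition}

\begin{remark}
Condition (R1) holds for almost every $\bS$. The critical values of $Q$ form a cone which, by Sard's theorem for polynomial maps, lies in a proper algebraic subset. So for each $\bS$, condition (R2) fails only at zeros of a non-zero homogeneous polynomial in $\bpi$. Almost every profile is therefore regular.
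\end{remark}

\begin{theorem}\label{thm:regular}
Let $(\bpi,\bS)$ be a regular profile with $K$ blocks. Let $(\bpi',\bS')$ be a profile with $K'$ blocks and the same bulk law, and suppose that one of the following holds:
\begin{enumerate}[(a)]
\item $K'\le K$;
\item $\rank\bS'_{TT}=\rank\bS'_{\bullet T}$ for every $T\subset[K']$;
\item no two disjoint non-empty sets of blocks have the same mass under $\bpi'$.
\end{enumerate}
Then $(\bpi',\bS')$ is a refinement of $(\bpi,\bS)$.
\end{theorem}

Condition (b) places no bound on $K'$. It holds for every positive semidefinite $\bS'$, and for almost every $\bS'$ of any given rank and signature. For planted partition profiles, Theorem~\ref{thm:regular} gives an exact criterion.

\begin{corollary}\label{cor:planted}
Let $\bS=b\one\one^\top+\mathrm{diag}(c_1,\dots,c_K)$ with $b\ge0$ and $c_k>0$. The bulk law determines $(\bpi,\bS)$, up to relabelling and among all profiles with at most $K$ blocks, if and only if the numbers $\pi_kc_k$ are distinct. In that case the profile is regular.
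\end{corollary}

Indeed, (R1) holds because $\bS_{TT}^{-1}\one$ is proportional to $(1/c_k)_{k\in T}$. A linear relation $\sum_k(v_k/x_k)\,\mathrm{d}Q_k=0$ at a point of $Q^{-1}(\bpi)$ gives $\sum_kv_k=0$ and $v_k(\pi_k/x_k^2-c_k)=0$. If $\bm v\ne0$, then $(z-b\sum_lx_l)^2=4\pi_kc_k$ for at least two indices $k$. Conversely, two blocks with equal values of $\pi_kc_k$ can be merged as in Eq.~\eqref{eq:refine}.

One might hope to remove the exceptional set by assuming that the weighted row sums $\sum_lS_{kl}\pi_l$ are distinct, or to allow all competitors. Neither is possible.

\begin{theorem}\label{thm:counter}
\begin{enumerate}[(a)]
\item Let $\bpi=(\frac13,\frac13,\frac13)$ and
\[
\bS_s=\begin{pmatrix}5&6&4\\6&4&2\\4&2&3\end{pmatrix}+s\begin{pmatrix}1&-2&1\\-2&4&-2\\1&-2&1\end{pmatrix},\qquad|s|<1.
\]
The weighted row sums are $5,4,3$, and $\mu_{\bpi,\bS_s}$ does not depend on $s$.
\item There is a non-empty open set of regular two-block profiles, each of which has the same bulk law as an eight-block profile that is not a refinement of it.
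\end{enumerate}
\end{theorem}

We now return to the random graph. In the dense case, $\bS$ does not distinguish $B_{kl}$ from $1-B_{kl}$. The edge density, which is also a function of the eigenvalues, settles this provided that
\begin{equation}\label{eq:flip}
\bpi^\top\bB'\bpi\ne\bpi^\top\bB\bpi\quad\text{for every symmetric }\bB'\ne\bB\text{ with }B'_{kl}\in\{B_{kl},1-B_{kl}\}.
\end{equation}
For every $\bB$, this holds for almost every $\bpi$. Let $\bpi_n$ be the vector of empirical block proportions.

\begin{theorem}\label{thm:estimation}
Fix $\bar K\geq1$. There are estimators $\hat K,\hat\bpi,\hat\bB$, depending only on $\bar K$, $\rho_n$ and the eigenvalues of $\bA$, with the following properties. Let $\bA\sim\mathrm{SBM}(\bpi,\bB,\rho_n)$ with $K\le\bar K$, and assume Eq.~\eqref{eq:flip} in the dense case.
\begin{enumerate}[(a)]
\item Suppose that $(\bpi,\bS)$ is as in Theorem~\ref{thm:main} or Theorem~\ref{thm:regular}, and that $n\rho_n\to\infty$. Then $\mathbb{P}[\hat K=K]\to1$ and, up to relabelling, $(\hat\bpi,\hat\bB)\to(\bpi,\bB)$ in probability.
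\item Suppose that $(\bpi,\bS)$ is regular and, in the dense case, that no entry of $\bB$ equals $1/2$. There is a constant $d_0=d_0(\bpi,\bB,\bar K)$ such that, if $n\rho_n\ge d_0$, then $\mathbb{P}[\hat K=K]\to1$ and, up to relabelling,
\[
\|\hat\bB-\bB\|+\|\hat\bpi-\bpi_n\|=\OP\Bigl(\frac1{n\sqrt{\rho_n}}\Bigr).
\]
\end{enumerate}
\end{theorem}

The rate for $\bB$ in part (b) is optimal. Even when the labels are known, $\rho_nB_{kl}$ is a binomial proportion observed over order $n^2$ trials. In the dense case, the eigenvalues give every block size to within $\OP(1)$ vertices. Part (b) also covers bounded, sufficiently large, average degree. The theorem concerns the information in the spectrum, and we make no claim about the size of the constants or the cost of computing the estimators.

\section{Proof of Theorem~\ref{thm:main} and Theorem~\ref{thm:regular}}\label{sec:proof}
Write Eq.~\eqref{eq:qve} as $g_k=z^{-1}(1+g_k\sum_lS_{kl}\pi_lg_l)$. By the implicit function theorem it has a unique small solution for large $|z|$, even if $\bS$ has negative entries. Each $g_k=z^{-1}+O(z^{-3})$ is an odd series whose coefficients are integer polynomials in $\bpi$ and $\bS$. With $x_k=\pi_kg_k$ we have $G=\sum_kx_k$, and the equations become $Q(\bx,z)=\bpi$, that is,
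\begin{equation}\label{eq:x}
z=\pi_k/x_k+(\bS\bx)_k,\qquad1\le k\le K.
\end{equation}
Along the solution, $\partial Q/\partial\bx=z\mathbf{I}+O(z^{-1})$ is invertible. The solution therefore lies on a one-dimensional irreducible component of $Q^{-1}(\bpi)$, whose function field is the field of germs $F=\CC(z,g_1,\dots,g_K)$.

Let $\cC$ be the compact Riemann surface of $F$. Our germs are expansions at a point $o\in\cC$, where $1/z$ is a local coordinate. We write $\ord_au$ for the order of vanishing of $u\in F$ at $a\in\cC$. For an effective divisor $H$, let $L(H)$ be the space of functions whose divisor of poles is at most $H$. Let $D$ be the divisor of poles of $z$, and from now on let $H$ be the least effective divisor with $z,g_1,\dots,g_K\in L(H)$. The degree of $H$ is that of the component above. B\'ezout's inequality bounds the degree of any component of an intersection of $K$ quadrics by $2^K$ \citep[Example~12.3.1]{Fulton}. Hence
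\begin{equation}\label{eq:bezout}
D\le H,\qquad\deg H\le2^K.
\end{equation}

We first outline the argument. The idea is to continue $G$ to the whole of $\cC$, where the individual $g_k$ can be told apart by their zeros and poles. If $t$ is a local coordinate centered at any point $a\in\cC$, then for all $s\neq0$,
\begin{equation}\label{eq:twopoint}
\sum_k\pi_k\bigl(s^{\ord_ag_k}-s^{-\ord_ag_k}\bigr)=\lim_{t\to0}\bigl(G(st)z(t)-G(t)z(st)\bigr).
\end{equation}
From this we deduce that, for every profile,
\begin{equation}\label{eq:field}
F=\CC(z,G).
\end{equation}
Two profiles with the same bulk law thus have the same surface $\cC$. For $u\ne0$, $a\in\cC$ and $j\ge1$, put
\[
\epsilon_{a,j}(u)=\mathbb{I}\{\ord_au=j\}-\mathbb{I}\{\ord_au=-j\},
\]
and let $\epsilon(u)$ be the vector of all these numbers. Comparing coefficients of $s^j$ in Eq.~\eqref{eq:twopoint} for the two profiles gives
\begin{equation}\label{eq:invariant}
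\sum_{k\le K}\pi_k\,\epsilon(g_k)=\sum_{i\le K'}\pi'_i\,\epsilon(g'_i).
\end{equation}

It remains to find enough points at which to use Eq.~\eqref{eq:invariant}. Under Eq.~\eqref{eq:H}, for almost every $\bpi$, there are points $a_1,\dots,a_K\in\cC$ such that
\begin{equation}\label{eq:points}
\ord_{a_k}g_k=-1,\qquad\ord_{a_k}g_l=1\ \ (l\ne k),\qquad\ord_{a_k}u\text{ is odd for every odd germ }u\in F\setminus\{0\}.
\end{equation}
For a regular profile, $z$ has exactly $2^K$ poles $p_T$, indexed by $T\subset[K]$, and all are simple. Moreover, every odd germ $u\sim1/z$ with $u,1/u\in L(D)$ has the form $u=\sum_kc_kx_k$, and
\begin{equation}\label{eq:walsh}
\ord_{p_T}u=(-1)^{|R\cap T|},\qquad R=\{k:c_k\ne0\}.
\end{equation}
We prove these four statements and then combine them.

{\bf Proof of Eq.~\eqref{eq:twopoint}.}
Take two points $a',a''$ at which $z$ and all $x_k^{\pm1}$ are finite. Multiply Eq.~\eqref{eq:x} at $a''$ by $x_k(a')$ and sum over $k$. This gives
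\[
G(a')z(a'')=\sum_k\pi_k\frac{g_k(a')}{g_k(a'')}+\bx(a')^\top\bS\,\bx(a'').
\]
Subtract the same identity with the points exchanged. The last term cancels because $\bS$ is symmetric. Now give $a'$ and $a''$ the coordinates $st$ and $t$, and let $t\to0$.

{\bf Proof of Eq.~\eqref{eq:field}.}
The inclusion $\CC(z,G)\subset F$ corresponds to a branched covering $\cC\to\cC_0$. It is unramified at $o$, since $1/z$ is a local coordinate there. It suffices to show that $o$ is the only point in its fiber.

At any point $a$ of that fiber, $zG=1$ and $z$ has a pole, of order $e$ say. The right side of Eq.~\eqref{eq:twopoint} is then $s^e-s^{-e}$. Since the $\pi_k$ are positive and sum to one, $\ord_ag_k=e$ for every $k$. In particular, all $g_k$ vanish at $a$. By uniqueness of the small solution, they are given near $a$ by the same series in $1/z$ as near $o$. Hence $\ord_au=e\ord_ou$ for all non-zero $u\in F$, and so $a=o$.

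{\bf Proof of Eq.~\eqref{eq:points}.}
Let $\mathbb{K}_0$ be the countable field generated over $\QQ$ by the entries of $\bS$. We assume that $\pi_1,\dots,\pi_{K-1}$ are algebraically independent over $\mathbb{K}_0$, which excludes a null set. Put $\mathbb{K}_1=\mathbb{K}_0(\bpi)$.

Fix $k$. We look for a second solution of Eq.~\eqref{eq:x} of the form $\tilde x_k=z\xi$ and $\tilde x_l=\eta_l/z$ for $l\ne k$. With $\zeta=z^{-2}$, the equations are
\[
\xi\Bigl(1-S_{kk}\xi-\zeta\sum_{j\ne k}S_{kj}\eta_j\Bigr)=\pi_k\zeta,\qquad
\eta_l\Bigl(1-S_{lk}\xi-\zeta\sum_{j\ne k}S_{lj}\eta_j\Bigr)=\pi_l.
\]
At $\zeta=0$ they are solved by $\xi=1/S_{kk}$ and $\eta_l=\pi_l/(1-S_{lk}/S_{kk})$. By Eq.~\eqref{eq:H}, these values are finite and non-zero, and the Jacobian is triangular with non-zero diagonal. We obtain a solution $\tilde\bx$ consisting of odd Laurent series in $1/z$ with coefficients in $\mathbb{K}_1$.

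We must show that $\tilde\bx$ is a branch of the same curve as $\bx$. Both $\bm y=\bx/z$ and $\tilde{\bm y}=\tilde\bx/z$ satisfy
\[
y_l\bigl(1-(\bS\bm y)_l\bigr)=\pi_l/z^2,\qquad1\le l\le K.
\]
The $K$ right sides generate $\mathbb{K}_1(z^2)$ and are algebraically independent over $\mathbb{K}_0$. So the entries of $\bm y$ are algebraically independent over $\mathbb{K}_0$, and so are those of $\tilde{\bm y}$. The resulting isomorphism $\mathbb{K}_0(\bm y)\to\mathbb{K}_0(\tilde{\bm y})$ fixes $\mathbb{K}_1(z^2)$. Thus $\bm y$ and $\tilde{\bm y}$ satisfy the same polynomial equations over $\mathbb{K}_1[z^2]$.

Both are series in $z^{-2}$ with coefficients in $\mathbb{K}_1$. An equation over $\CC[z]$ for either of them therefore splits into equations over $\mathbb{K}_1[z^2]$: separate the even and odd powers of $z$, and expand the coefficients in a basis of $\CC$ over $\mathbb{K}_1$. It follows that $\bx\mapsto\tilde\bx$ extends to an embedding of $F$ into $\CC((1/z))$ over $\CC(z)$. This embedding is the expansion at a point $a_k\in\cC$ with local coordinate $1/z$. It commutes with $z\mapsto-z$, so it sends odd germs to odd series. This proves Eq.~\eqref{eq:points}.

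{\bf Proof of Eq.~\eqref{eq:walsh}.}
Let $(\bpi,\bS)$ be regular, and consider
\[
Y=\{[x_0:\bx:z]\in\CC\mathbb{P}^{K+1}:\ Q_k(\bx,z)=\pi_kx_0^2\ \text{ for all }k\}.
\]
By (R2), these equations have independent differentials where $x_0\ne0$. At a point with $x_0=0$, let $T$ be the support of $\bx$. Then $\bS_{TT}\bx_T=z\one$, so $z\ne0$ by (R1), and we may take $z=1$. Conversely, by (R1), each $T\subset[K]$ gives exactly one such point $p_T$ with support $T$.

At $p_T$ we have $\ell_k\ne0$ for $k\notin T$, since otherwise (R1) would fail for $T\cup\{k\}$. In the chart $z=1$, the differentials of the equations at $p_T$ are $-x_k(\bS\,\mathrm{d}\bx)_k$ for $k\in T$ and $\ell_k\,\mathrm{d}x_k$ for $k\notin T$. They are independent, and $x_0$ is a local coordinate on $Y$.

So $Y$ is a smooth complete intersection curve. We use the following standard properties of such a curve \citep[Exercise~II.8.4]{Hartshorne}. It is connected, its homogeneous ideal is generated by the defining equations, and every section of $\mathcal{O}_Y(1)$ is the restriction of a linear form. Its canonical bundle is $\mathcal{O}_Y(K-2)$, of degree $(K-2)2^K$. Consequently $\cC=Y$, $o=p_\emptyset$, $D=\sum_Tp_T$, and $1,z,x_1,\dots,x_K$ is a basis of $L(D)$.

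Now let $u\sim1/z$ be odd, with $u,1/u\in L(D)$. Then $u=\bm c^\top\bx$ and $1/u=z-\bm b^\top\bx$ for some vectors $\bm c\ne0$ and $\bm b$. The quadratic form $(\bm c^\top\bx)(z-\bm b^\top\bx)-x_0^2$ vanishes on $Y$, so it is a linear combination of the defining equations. Comparing coefficients of $zx_k$ gives the polynomial identity
\begin{equation}\label{eq:factor}
(\bm c^\top\bx)(z-\bm b^\top\bx)=\sum_kc_kx_k\ell_k.
\end{equation}
At $p_T$ the right side vanishes and its differential does not. Hence exactly one factor on the left vanishes. We have $\ord_{p_T}u=1$ if it is the first, and $\ord_{p_T}u=-1$ if it is the second.

Let $k\notin T$ and restrict Eq.~\eqref{eq:factor} to the line through $p_T$ and $p_{T\cup\{k\}}$. On this line $x_l\ell_l=0$ for $l\ne k$, while $x_k\ell_k$ is not identically zero. If $c_k=0$, one factor vanishes on the whole line, and the orders of $u$ at the two points agree. If $c_k\ne0$, neither factor can vanish at both points, and the orders are opposite. Since $\ord_{p_\emptyset}u=1$, Eq.~\eqref{eq:walsh} follows.

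{\bf Conclusion of the proofs.}
In both theorems the $g_k$ are linearly independent, by Eq.~\eqref{eq:points} or by the description of $L(D)$. It suffices to show that each $g'_i$ equals some $g_{\kappa(i)}$. Comparing coefficients of $g_l$ in $G'=G$ and in $z-1/g'_i=z-1/g_{\kappa(i)}$ then gives Eq.~\eqref{eq:refine}.

Consider Theorem~\ref{thm:main}. Let $E$ and $E'$ be the rational spans of the vectors $\epsilon(g_k)$ and $\epsilon(g'_i)$, respectively. The vector $\sum_lc_l\epsilon(g_l)$ has the entry $\sum_lc_l$ at $(o,1)$ and the entry $\sum_lc_l-2c_k$ at $(a_k,1)$. Hence $\dim E=K$.

Our choice of $\bpi$ makes $\pi_1,\dots,\pi_K$ linearly independent over $\QQ$. Apply to each entry of Eq.~\eqref{eq:invariant} a $\QQ$-linear map $\mathbb{R}\to\QQ$ that sends $\pi_k$ to $1$ and the other $\pi_l$ to $0$. This shows that $E\subset E'$. If $K'\le K$, then $E=E'$ by dimension. If the $\pi'_i$ are linearly independent over $\QQ$, then $E=E'$ by symmetry.

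We may thus write $\epsilon(g'_i)=\sum_lc_l\epsilon(g_l)$. The entry at $(o,1)$ gives $\sum_lc_l=1$. The entries at $(a_k,j)$ vanish for $j\ge2$, and $\ord_{a_k}g'_i$ is odd, so this order is $\pm1$. The entry at $(a_k,1)$ then gives $c_k\in\{0,1\}$. Therefore $\epsilon(g'_i)=\epsilon(g_k)$ for some $k$. The two functions have the same divisor and the same leading term at $o$, so they are equal.

Now consider Theorem~\ref{thm:regular}. We first show that $g'_i,1/g'_i\in L(D)$. Let $e_a\in\{0,1\}$ be the multiplicity of $a$ in $D$. Since $g_k,1/g_k\in L(D)$, Eq.~\eqref{eq:invariant} gives
\begin{equation}\label{eq:balance}
\sum_{i:\,\ord_ag'_i=j}\pi'_i=\sum_{i:\,\ord_ag'_i=-j}\pi'_i\qquad\text{for all }a\in\cC,\ j>e_a.
\end{equation}
We need both sums to be empty, and it is enough that one of them is. Under (c) this is immediate. Under (a), Eq.~\eqref{eq:bezout} for the second profile gives $D\le H'$ and $\deg H'\le2^K=\deg D$. So $H'=D$ and the right sum is empty.

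Under (b), suppose that the left sum is not empty. Then $\bS'\bx'$ has a pole at $a$ of order $h>e_a$. Let $\bm\eta=\lim_{t\to0}t^h\bS'\bx'\ne0$ and $T=\{i:\eta_i=0\}$. By Eq.~\eqref{eq:x}, $x'_i$ vanishes at $a$ for $i\notin T$. So $\bm\eta$ lies in the column space of $\bS'_{\bullet T}$, say $\bm\eta=\bS'_{\bullet T}\bm\xi$, and $\bS'_{TT}\bm\xi=\bm\eta_T=0$. By (b) these two matrices have the same kernel. Thus $\bm\eta=0$, a contradiction.

Eq.~\eqref{eq:walsh} now applies to each $g'_i$, with some set $R_i$. The entry of Eq.~\eqref{eq:invariant} at $(p_T,1)$ reads
\[
\sum_k\pi_k(-1)^{|\{k\}\cap T|}=\sum_i\pi'_i(-1)^{|R_i\cap T|}\qquad\text{for all }T\subset[K].
\]
The Walsh functions $T\mapsto(-1)^{|R\cap T|}$ are linearly independent, and every $\pi'_i$ is positive. So each $R_i$ is a singleton $\{k\}$, and then $g'_i=g_k$. \qed

\section{Proof of Theorem~\ref{thm:counter}}
In both parts we choose the functions $g_k$ first and then obtain matrices for which they solve Eq.~\eqref{eq:qve}.

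{\bf Proof of part (a).}
Near $t=\infty$ on the curve $y^2=t^3-t$, put
\[
z=\frac{t^2+4t+1/3}{y},\qquad\bm g=\frac{(t+1,\ t,\ t-1)^\top}{y}.
\]
Since $g_1-2g_2+g_3=0$, for every $s$ we have $\frac13\bS_s\bm g=(5t+\frac13,\ 4t+\frac43,\ 3t+\frac13)^\top/y$. Subtracting these entries from $z$ gives $(t^2-t,\ t^2-1,\ t^2+t)^\top/y$, which is the vector of the $1/g_k$. As $t\to\infty$, we have $z\to\infty$ and $\bm g\to0$. Hence $G=t/y$ for all $s$.

{\bf Proof of part (b).}
Start from a two-block profile for which the numbers $\gamma_k=\pi_k(S_{kk}-S_{12})$ are positive and distinct. Put
\[
f=g_1+g_2,\qquad t=\frac{2g_1+g_2}{f},\qquad q(t)=(t-1)(t-2),\qquad\alpha=\frac32,\qquad\beta=\frac{\gamma_1+2\gamma_2}{\gamma_1+\gamma_2}.
\]
Eq.~\eqref{eq:qve} gives $1/g_1-1/g_2=\gamma_2g_2-\gamma_1g_1$. So $g_1\ne g_2$, the function $t$ is non-constant with $t(\infty)=\alpha$, and
\begin{equation}\label{eq:f}
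\frac1{q(t)f}=-\frac{\gamma_1+\gamma_2}{2}\cdot\frac{t-\beta}{t-\alpha}\,f.
\end{equation}
Let $r_1=t-1$ and $r_2=t-2$. Define six more functions, with positive weights, by
\[
\begin{array}{c|cccccc}
i&3&4&5&6&7&8\\\hline
r_i&1&t&q&q/t&(t-2)/t&t(t-1)\\
w_i&2-\beta&\alpha(\beta-1)&2-\alpha&\beta(\alpha-1)&\beta&\alpha
\end{array}
\]
The $r_i$ span the space $\mathcal{V}=\mathrm{span}(t^{-1},1,t,t^2)$, and each $q/r_i$ lies in $\mathcal{V}$. We claim that there are real $w_1,w_2$ such that
\begin{equation}\label{eq:kernel}
\sum_{i=1}^8w_i\,r_i(s)\frac{q(t)}{r_i(t)}=\frac{2(s-\beta)(t-\alpha)(s-t)^2}{st}.
\end{equation}
Whatever $w_1$ and $w_2$ are, the coefficients of $s^2$, $s^{-1}$, $t^2$ and $t^{-1}$ on both sides are, respectively,
\[
2(t-\alpha)/t,\qquad-2\beta t(t-\alpha),\qquad2(s-\beta)/s,\qquad-2\alpha s(s-\beta).
\]
The difference of the two sides is thus affine in each variable. It vanishes at $(1,1)$ and $(2,2)$, so it is a combination of $(s-1)(t-2)$ and $(s-2)(t-1)$. These are the terms with $i=1,2$, which proves the claim. Setting $s=t$ shows that $\sum_iw_i=0$.

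Let $u_i=f\,r_i(t)/(2r_i(\alpha))$. These are eight distinct germs with $u_i\sim1/z$, and $u_1=g_1$, $u_2=g_2$. Write $\tilde f,\tilde t$ for the values of $f,t$ at a second point $\tilde z$. By Eqs.~\eqref{eq:f} and \eqref{eq:kernel},
\[
\sum_iw_i\frac{u_i(z)}{u_i(\tilde z)}=-(\gamma_1+\gamma_2)\,f\tilde f\,\frac{(t-\beta)(\tilde t-\beta)(t-\tilde t)^2}{t\tilde t},
\]
which is symmetric in $z$ and $\tilde z$. Dividing by $\tilde z$ and letting $\tilde z\to\infty$ gives $\sum_iw_iu_i=0$. For small $\delta>0$, the vector $\bpi'=(\pi_1,\pi_2,0,\dots,0)+\delta\bm w$ is therefore a positive probability vector with $\sum_i\pi'_iu_i=G$. Moreover,
\begin{equation}\label{eq:sym}
\sum_i\pi'_iu_i(z)\Bigl(\tilde z-\frac1{u_i(\tilde z)}\Bigr)=\bx(z)^\top\bS\,\bx(\tilde z)-\delta\sum_iw_i\frac{u_i(z)}{u_i(\tilde z)}
\end{equation}
is symmetric in $z$ and $\tilde z$.

Next, $z-1/u_i\in f\mathcal{V}$ for all $i$. For $i=1$ this is Eq.~\eqref{eq:qve}. In general, $q(t)f\cdot(1/u_i-1/u_1)$ is an element of $\mathcal{V}$ that vanishes at $t=\alpha$, so $1/u_i-1/u_1\in f\mathcal{V}$ by Eq.~\eqref{eq:f}.

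Let $\bU$ and $\bV$ be the real $8\times4$ matrices whose rows are the coordinates of $\pi'_iu_i$ and of $z-1/u_i$ in the basis $ft^{-1},f,ft,ft^2$. Then $\bU$ has rank four, and $\bU^\top\bV$ is symmetric by Eq.~\eqref{eq:sym}. With $\bU^+=(\bU^\top\bU)^{-1}\bU^\top$, the matrix
\[
\bS'=\bV\bU^++(\bV\bU^+)^\top-(\bU^+)^\top\bU^\top\bV\bU^+
\]
is symmetric and satisfies $\bS'\bU=\bV$. This says that the $u_i$ solve Eq.~\eqref{eq:qve} for $(\bpi',\bS')$.

Finally, we remove any negative entries of $\bS'$. Adding a constant $c$ to all entries of the matrix in Eq.~\eqref{eq:qve} amounts to the change of variable $z\mapsto z+cG(z)$. For large $c$, the pairs $(\bpi,\bS+c\one\one^\top)$ and $(\bpi',\bS'+c\one\one^\top)$ are therefore profiles with the same bulk law. The first is regular by Corollary~\ref{cor:planted}. The second has eight distinct functions $g'_i$, so it is not a refinement of the first. The construction is continuous in $(\bpi,\bS)$, so the same $\delta$ and $c$ work on an open set. \qed

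\section{Proof of Theorem~\ref{thm:estimation}}
We use a method of moments, and may assume that $n\rho_n\ge1$. Order the eigenvalues of $\bA$ so that $|\hat\lambda_1|\ge\dots\ge|\hat\lambda_n|$. Let $J=4^{\bar K}$ and define $\hat{\bm M}=(\hat M_0,\dots,\hat M_J)$ by
\[
\hat M_0=\frac1{n^2\rho_n}\sum_i\hat\lambda_i^2,\qquad\hat M_j=\frac1n\sum_{i>\bar K}\Bigl(\frac{\hat\lambda_i^2}{n\rho_n}\Bigr)^j\quad(1\le j\le J).
\]
Let $\Theta_k$ be the compact set of parameters $(\bpi,\bB)$ with $k$ blocks, where we now allow proportions to vanish. On each $\Theta_k$ define $\Psi_n=(\Psi_{n,0},\dots,\Psi_{n,J})$ by $\Psi_{n,0}=\bpi^\top\bB\bpi$ and
\begin{equation}\label{eq:Psi}
\Psi_{n,j}=\sum_\Gamma(n\rho_n)^{e(\Gamma)-j}\sum_{\sigma\colon V(\Gamma)\to[k]}\ \prod_{v\in V(\Gamma)}\pi_{\sigma(v)}\prod_{uv\in E(\Gamma)}\psi_{m(uv)}\bigl(B_{\sigma(u)\sigma(v)}\bigr).
\end{equation}
Here $\Gamma$ ranges over closed walks of length $2j$, up to renaming of vertices, whose graph is a tree. This tree has $e(\Gamma)\le j$ edges, and $m(uv)$ is the number of traversals of $uv$. The polynomial
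\[
\psi_m(b)=b(1-\rho_nb)^m+\rho_n^{m-1}(-b)^m(1-\rho_nb)
\]
is $\rho_n^{-1}$ times the $m$th central moment of a Bernoulli variable with mean $\rho_nb$.

Let $\hat K$ be the least $k\le\bar K$ with $\min_{\Theta_k}\|\hat{\bm M}-\Psi_n\|\le n^{-1/4}$, or $\bar K$ if there is none. Let $\hat\theta=(\hat\bpi,\hat\bB)$ be a minimizer over $\Theta_{\hat K}$.

Write $M_j$ for the $2j$th moment of $\mu_{\bpi,\bS}$, and put $\Psi=(\bpi^\top\bB\bpi,M_1,\dots,M_J)$. Iterating Eq.~\eqref{eq:qve} expresses $M_j$ as a sum over plane trees with $j$ edges. These are the terms of Eq.~\eqref{eq:Psi} with $e(\Gamma)=j$, except that $\psi_2(B_{kl})=B_{kl}(1-\rho_nB_{kl})$ is replaced by its limit $S_{kl}$. Hence, for a constant $C$ depending only on $\bar K$,
\[
\delta_n:=\max_{k\le\bar K}\|\Psi_n-\Psi\|_{C^1(\Theta_k)}\le C/(n\rho_n)+o(1).
\]

Let $\theta=(\bpi,\bB)$ be the true parameter and $\theta_n=(\bpi_n,\bB)$. We show below that
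\begin{gather}
\|\hat{\bm M}-\Psi_n(\theta_n)\|=\OP\bigl(1/(n\sqrt{\rho_n})\bigr),\label{eq:conc}\\
k\le K,\ \ \theta'\in\Theta_k,\ \ \Psi(\theta')=\Psi(\theta)\quad\Longrightarrow\quad k=K\text{ and }\theta'\text{ is a relabelling of }\theta,\label{eq:inj}
\end{gather}
and that, under the assumptions of part (b),
\begin{equation}\label{eq:imm}
\mathrm{d}\Psi(\theta)\text{ is injective on the tangent space of }\Theta_K.
\end{equation}

These statements imply the theorem. By Eq.~\eqref{eq:conc}, $\hat K\le K$ with probability tending to one, and $\|\Psi(\hat\theta)-\Psi(\theta)\|\le2\delta_n+o_{\mathbb{P}}(1)$. Fix a neighborhood $N$ of $\theta$. By Eq.~\eqref{eq:inj} and compactness, if $\limsup\delta_n$ is small enough, then with probability tending to one $\hat K=K$ and a relabelling of $\hat\theta$ lies in $N$. This proves part (a).

For part (b), take $N$ small and convex and $d_0$ large. By Eq.~\eqref{eq:imm} there is $c>0$ such that $\|\Psi_n(\theta')-\Psi_n(\theta'')\|\ge c\|\theta'-\theta''\|$ on $N$ for all large $n$. Since $\hat\theta$ is a minimizer, $c\|\hat\theta-\theta_n\|\le2\|\hat{\bm M}-\Psi_n(\theta_n)\|$ with probability tending to one, as required.

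{\bf Proof of Eq.~\eqref{eq:conc}.}
We condition on the labels. The statistic $\hat M_0=\sum_{i,j}a_{ij}/(n^2\rho_n)$ has mean $\bpi_n^\top\bB\bpi_n$ and variance $O(1/(n^2\rho_n))$.

Let $\bP=\mathbb{E}[\bA\mid\bm\tau]$ and $\bW=(\bA-\bP)/\sqrt{n\rho_n}$. Since $\rank\bP\le\bar K$, the singular values satisfy $s_{i+\bar K}(\bA)\le s_i(\bA-\bP)$ and $s_{i+\bar K}(\bA-\bP)\le s_i(\bA)$. Thus, for $j\geq1$,
\[
|\hat M_j-n^{-1}\tr\bW^{2j}|\le2\bar K\|\bW\|^{2j}/n.
\]
By \citet[Corollary~3.12 and Remark~3.13]{BvH}, $\|\bA-\bP\|=\OP(\sqrt{n\rho_n}+\sqrt{\log n})$. The last display is therefore $\OP(1/n)$ when $n\rho_n\ge\log n$, and $\OP((\log n)^j/n)$ otherwise. In both cases it is $\OP(1/(n\sqrt{\rho_n}))$.

We finish with the usual expansion of $\tr\bW^{2j}$ over closed walks. In the mean, every edge must be traversed at least twice. A walk shape with $v$ vertices and $e\le j$ edges, counting loops, contributes $O(n^{v-e-1}(n\rho_n)^{e-j})$ to $n^{-1}\mathbb{E}\tr\bW^{2j}$. This is $O(1/n)$ unless the graph is a tree. The trees give $\Psi_{n,j}(\theta_n)+O(1/n)$, where the error comes from requiring distinct vertices.

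In the variance, the two walks must share an edge, and every edge of their union must be traversed at least twice. The union is connected and has $e\le2j$ edges. Its shape contributes $O(n^{v-e-2}(n\rho_n)^{e-2j})$ to the variance of $n^{-1}\tr\bW^{2j}$. If $v\le e$, this is $O(n^{-2})$. Otherwise the union is a tree, so the shared edge is traversed at least four times and $e\le2j-1$. The contribution is then $O(1/(n^2\rho_n))$. Chebyshev's inequality gives Eq.~\eqref{eq:conc}.

{\bf Proof of Eq.~\eqref{eq:inj}.}
Delete the empty blocks of $\theta'$, and let $G'$ and $F'$ be its transform and function field. By Eq.~\eqref{eq:bezout}, $z$ and $G$ have degree at most $2^{\bar K}$ on $\cC$, and the same holds for $z$ and $G'$ on the surface of $F'$. The compositum $FF'$ therefore has degree at most $2^{\bar K}$ over each of $F$ and $F'$. On its Riemann surface, $G-G'$ has at most $2\cdot4^{\bar K}=2J$ poles, counted with multiplicity. Equality of the moments gives $G-G'=O(z^{-2J-3})$, a zero of order greater than $2J$. Hence $G=G'$.

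By Theorem~\ref{thm:main} or Theorem~\ref{thm:regular}, $k=K$ and, after relabelling, $(\bpi',\bS')=(\bpi,\bS)$. Then $\bB'=\bB$, directly in the sparse case and by Eq.~\eqref{eq:flip} in the dense case.

{\bf Proof of Eq.~\eqref{eq:imm}.}
A dot denotes the derivative in a tangent direction annihilated by $\mathrm{d}\Psi(\theta)$. For large positive $z$, Eq.~\eqref{eq:x} says that $\bx$ is a critical point of
\[
\sum_k\pi_k\log x_k+\tfrac12\bx^\top\bS\bx-z\sum_kx_k.
\]
The critical value $\Phi$ thus satisfies $\partial_z\Phi=-G$ and $\dot\Phi=\sum_k\dot\pi_k\log x_k+\frac12\bx^\top\dot\bS\bx$. Equality of the mixed derivatives gives
\[
-\dot G\,\mathrm{d}z=\sum_k\dot\pi_k\frac{\mathrm{d}x_k}{x_k}+\tfrac12\,\mathrm{d}(\bx^\top\dot\bS\bx).
\]
The right side is a meromorphic differential on the curve $Y$ of Section~\ref{sec:proof}. Its poles are among the $2^K$ points $p_T$ and have order at most three. If it were non-zero, it would have at most $(K-2)2^K+3\cdot2^K\le2J$ zeros. But $\dot G=O(z^{-2J-3})$, so it vanishes at $o$ to order at least $2J+1$. It is therefore zero.

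Its residue at $p_T$ is $\sum_k\dot\pi_k(-1)^{|\{k\}\cap T|}$, and hence $\dot\bpi=0$. Then $\bx^\top\dot\bS\bx$ is constant on $Y$, and it vanishes at $o$. This quadratic form is thus a linear combination of the forms $Q_k-\pi_kx_0^2$. It contains no term $zx_k$, so $\dot\bS=0$. Finally, $\dot S_{kl}$ equals $\dot B_{kl}$ in the sparse case and $(1-2B_{kl})\dot B_{kl}$ in the dense case. Hence $\dot\bB=0$. \qed

\end{document}
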